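# Persistent Flows under Window Balance Conditions: Undecidability for Arcs and an Exact Criterion for Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete-time consensus networks in which self-weights are bounded away from zero and all other weights may be arbitrarily small. Arc balance and cut balance are known to make a directed spanning tree of persistent arcs sufficient for consensus, even when they are imposed only over sliding time windows. We ask which balance conditions have this property. For conditions that prescribe the persistent graph and compare listed pairs of its arcs up to a constant factor, we prove that the question is undecidable. This remains so among conditions that guarantee consensus both when imposed at every instant and when the nonzero weights are bounded below. For conditions invariant under scaling and under merging agents into groups, we give a complete answer. Such a condition works for all network sizes if and only if it implies one explicit family of inequalities, and the window length is irrelevant. These inequalities yield the known arc-balance and cut-balance criteria, with an explicit contraction bound.

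## 1 Introduction

Averaging with time-varying weights is a basic model of opinion formation and distributed coordination. One would like to read its outcome from the persistent graph, which consists of the arcs whose weights have an infinite sum. A directed spanning tree in this graph is necessary for consensus but not sufficient. Unless the network is uniformly connected in time [7], some restriction on the relative sizes of the weights is needed.

Two such restrictions are standard. Cut balance [3] compares the influence that a group exerts with the influence it receives. Arc balance [2] compares every two persistent arcs. Xia, Shi, Meng, Cao and Johansson [1] showed that either may be imposed on sums over sliding windows, with no lower bound on the nonzero off-diagonal weights. Cut balance was also relaxed by Martin and Hendrickx [4], and later by Parasnis, Franceschetti and Touri [5], whose approximate reciprocity allows a bounded additive imbalance on every interval. See [6] for a survey. These works treat one condition at a time. They leave open which conditions suffice, and whether a condition that suffices at every instant also suffices over windows.

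Some related decision problems have been settled. Consensus under arbitrary switching among finitely many given stochastic matrices is decidable [8]. The value 1 problem for probabilistic automata is undecidable [9], also when the transition probabilities are unknown constants [10]. Those undecidability results concern a fixed set of matrices that is used repeatedly. A balance condition is much less rigid: the weights are chosen afresh at each step, subject only to inequalities with an unspecified constant.

In this paper we study both questions for two classes of conditions, one extending each of the standard restrictions. The main result concerns arc balance imposed on a given list of pairs of arcs. We prove that no algorithm decides whether such a condition guarantees consensus, and that the conditions which do cannot even be enumerated. In our construction, consensus can fail only through the combination of windows and small weights, the two features brought together in [1]. The second result concerns conditions that apply to groups in the same way as to single agents. In this class there is a weakest sufficient condition, and passing to windows is always harmless.

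Section 2 states the two theorems, and Sections 3 and 4 prove them. Section 5 gives examples, and Section 6 concludes.

## 2 Problem Formulation and Main Results

### 2.1 Problem Formulation

The agents in $\mathcal V=\{1,\dots,N\}$, $N\ge2$, update their real states by
$$x(t+1)=A(t)x(t),\qquad A(t)=[a_{ij}(t)].\tag{1}$$
For $i\ne j$, the number $a_{ij}(t)$ is the weight of the arc $(j,i)$. Every system in this paper is subject to the following assumption.

**Assumption 1.** Each $A(t)$ is row-stochastic, and there is $\eta\in(0,1)$ with $a_{ii}(t)\ge\eta$ for all $i,t$.

**Definition 1.** An arc $(j,i)$ is *persistent* if $\sum_t a_{ij}(t)=\infty$. These arcs form the *persistent graph* $\mathbb G_p$. The system reaches *global consensus* if, for every initial time and state, all $x_i(t)$ converge to a common limit.

The largest state never increases and the smallest never decreases. Thus consensus means that $\Psi(t)=\max_i x_i(t)-\min_i x_i(t)$ tends to zero.

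For an integer interval $I$, let $W_I$ be $\sum_{t\in I}A(t)$ with its diagonal set to zero. For a matrix $W$ and disjoint sets $X,Y$, put
$$W(Y,X)=\sum_{i\in Y,\,j\in X}W_{ij},\qquad \operatorname{in}_W(X)=W(X,\mathcal V\setminus X).$$
We abbreviate $\operatorname{in}_{W_I}$ to $\operatorname{in}_I$. A *window of length $L$* is any interval $[s,s+L)$ with $s\ge0$.

### 2.2 Balance Conditions

**Definition 2 (arc condition).** An *arc condition* consists of a digraph $\mathbb G$ with a directed spanning tree and a list $\mathcal R$ of ordered pairs of its arcs. A system satisfies it if $\mathbb G_p=\mathbb G$ and there are $K\ge1$ and $L\ge1$ such that
$$\sum_{t\in I}a_{ij}(t)\le K\sum_{t\in I}a_{kl}(t)\tag{2}$$
for all $((j,i),(l,k))\in\mathcal R$ and all windows $I$ of length $L$. The condition is *valid* if every system satisfying it reaches global consensus.

**Definition 3 (group condition).** A *group condition* is a set $\mathcal C$ of nonnegative square matrices with zero diagonal, of any sizes, that is closed under positive scaling and under *merging*. Merging takes $W$ and an ordered partition of its index set into nonempty sets $S_1,\dots,S_n$, $n\ge2$, to the matrix with off-diagonal entries $W(S_k,S_l)$. A system satisfies $\mathcal C$ with window length $L$ if $W_I\in\mathcal C$ for all windows $I$ of that length.

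**Remark 1.** Balance Condition I of [1] corresponds to listing all pairs of arcs. Balance Condition II of [1], for each fixed constant, is a group condition. Relabeling the agents is a special case of merging.

### 2.3 Main Results

An instance of Post's correspondence problem (PCP) is a finite list of pairs of nonempty words over two letters. A solution is a nonempty sequence of these pairs whose first components and second components concatenate to the same word. Solvability is undecidable [11].

**Theorem 1.** *From any PCP instance one can compute an arc condition with the following properties, for systems subject to Assumption 1.*

*(i) A system satisfying the condition reaches global consensus if $L=1$. It also does so, for any $L$, if its nonzero weights have a positive lower bound.*

*(ii) If the instance has no solution, the condition is valid.*

*(iii) If the instance has a solution, some system satisfies the condition with $\eta=1/2$, $K=1$ and every $L\ge4$, and does not reach global consensus.*

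*Consequently, validity of arc conditions is undecidable, and the valid arc conditions are not recursively enumerable.*

The last assertion follows from (ii) and (iii), since solvable instances can be enumerated and therefore unsolvable ones cannot.

For group conditions the decisive inequalities are
$$W(Y,X)\le K\big[\operatorname{in}_W(X)+\operatorname{in}_W(X\cup Y)+\operatorname{in}_W(Z)\big]+\beta,\tag{3}$$
required for all pairwise disjoint nonempty sets $X,Y,Z$.

**Theorem 2.** *Consider systems subject to Assumption 1.*

*(i) For a group condition $\mathcal C$, the following are equivalent.*

- *(a) Every system of three or four agents that satisfies $\mathcal C$ with $L=1$, and whose persistent graph has a directed spanning tree, reaches global consensus.*
- *(b) For each $N$ there is $K$ such that all $N\times N$ matrices in $\mathcal C$ satisfy (3) with $\beta=0$.*
- *(c) For all $N$ and $L$, a system satisfying $\mathcal C$ reaches global consensus if and only if $\mathbb G_p$ has a directed spanning tree.*

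*(ii) Suppose that $W_I$ satisfies (3) for every finite interval $I$, with fixed $K\ge1$ and $\beta\ge0$. Then global consensus holds if and only if $\mathbb G_p$ has a directed spanning tree. Moreover, let $[s,t)$ consist of $N-1$ consecutive intervals $I$, each with $\operatorname{in}_I(S)+\operatorname{in}_I(T)\ge1$ for all disjoint nonempty $S,T$. Then*
$$\Psi(t)\le\Big[1-\frac13\Big(\frac{\gamma}{2N}\Big)^{N-1}\Big]\Psi(s),\tag{4}$$
*where $\gamma=(\tfrac12e^{-B/\eta})^N$ and $B=(3K+1)(N+1)+\beta$.*

## 3 Proof of Theorem 1

We translate PCP into linear inequalities and build a network that enforces them on the logarithms of its weights. Disagreement can then be maintained only by repeating an attempt whose chance of success, although tiny, far exceeds its chance of harm. Repeated attempts of this kind also underlie [9].

### 3.1 Programs and Their Networks

A *program* is a finite loopless digraph with a finite set of tests. It has an initial node $q_1$ with no incoming edges and a final node $z\neq q_1$ with no outgoing edges. A *run* is a walk from $q_1$ to $z$.

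A *test* is a path of $k\ge1$ edges without repeated nodes, together with exponents $p_1,\dots,p_k\in\{0,1,2\}$ such that $p_1\ge1$ and $\sum_lp_l\ge2$. Its *scope* is the set of its nodes other than the last. We require that any edge with both ends in the scope belongs to the test, and that every run contains some test as a consecutive subpath.

Give the edges $\sigma_1,\dots,\sigma_n$ of a run real *costs* $c_1,\dots,c_n$, and put $R_j=c_j+\dots+c_n$ and $R_{n+1}=0$. The costs *pass* if
$$\sum_{l=1}^k p_l\,c_{j+l-1}>R_j\tag{5}$$
whenever $\sigma_j,\dots,\sigma_{j+k-1}$ is a test with exponents $p_1,\dots,p_k$. Call the program *feasible* if some run has positive costs that pass. Call it *infeasible* if no run has real costs that pass with all $R_j\ge0$.

**Lemma 1.** *From a PCP instance one can compute a program that is feasible if the instance has a solution and infeasible otherwise.*

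The proof is in the Appendix.

**The walker.** Products of the matrices $A(t)$ describe a random walker moving backward in time. We give it its own clock: at step $t<0$, between times $t$ and $t+1$, it goes from $i$ to $j$ with probability $a_{ij}(-t-1)$. Thus $x_i(t_1)$ is the expectation of $x_j(t_0)$, where $j$ is the position at time $-t_0$ of a walker started at $i$ at time $-t_1$. Times in this section refer to the walker's clock unless stated otherwise.

A *move* $f:i\to j$ stands for the arc $(j,i)$ and has weight $w_f(t)=a_{ij}(-t-1)$. Its weight on an interval is the sum over that interval. We say that $f$ *needs* $f'$ if the corresponding pair of arcs is in $\mathcal R$.

**The network of a program.** The agents are the program nodes, a leader $d$, a base $b$, an entry $o$, three agents $u_\sigma,u'_\sigma,v_\sigma$ for each edge $\sigma$, and the interior agents of the chains below. The moves are:

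- $b\to o$ and $o\to q_1$;
- for each edge $\sigma=(q,q')$, the *first*, *middle* and *last* moves $q\to u_\sigma\to u'_\sigma\to q'$, and the *trap move* $u_\sigma\to v_\sigma$;
- for each test, a *chain* of $\sum_lp_l$ moves from its first node to $d$ through new interior agents, the first $p_1$ moves being labeled by the first edge of the test, the next $p_2$ by the second, and so on;
- the *reset* $i\to b$ of each $i\notin\{b,d\}$;
- the *kill* $i\to d$ of each $i\notin\{z,d\}$.

The last move of a chain is also a kill. The leader has no moves and can be reached from every agent, so $\mathbb G$ has a spanning tree rooted at $d$.

For $\sigma=(q,q')$, let $U_\sigma=\{q,u_\sigma,u'_\sigma\}$. The *protected resets* of $\sigma$ are those of $v_\sigma$ and of the interior agents of all chains whose tests contain $\sigma$. The list $\mathcal R$ consists of the following rules.

- **(R1)** The middle move of $\sigma$ needs its trap move.
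- **(R2)** The trap move of $\sigma$ needs every chain move labeled $\sigma$.
- **(R3)** The last move of $\sigma$ needs the kill of $v_\sigma$.
- **(R4)** Each protected reset of $\sigma$ needs the kills of all agents in $U_\sigma$.
- **(R5)** The first move of each edge leaving the head of $\sigma$ needs the kills of all agents in $U_\sigma$. The first move of each edge leaving $q_1$ needs the kill of $o$.
- **(R6)** The kill of $b$ needs every kill.

### 3.2 Key Lemmas

Fix a system satisfying this condition, and assume for now that arcs outside $\mathbb G$ have weight zero. The letter $C$ denotes positive constants depending only on the network, $K$, $L$ and $\eta$. Fix a horizon $T\le-8L$, so that all windows used below exist.

Suppose that $f$ needs $f'$. Applying (2) to the windows that end and begin at step $t$ gives steps
$$t^-\in(t-L,t],\qquad t^+\in[t,t+L),\qquad w_{f'}(t^\pm)\ge\frac{w_f(t)}{KL}.\tag{6}$$
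We fix such choices for every rule and step.

**Lemma 2.** *(a) Suppose that $f$ needs the kill of $i$, and let $i\in U\subseteq\mathcal V\setminus\{d\}$. For a walker started at time $t_0$, let $\mu_t$ be the probability that it is at $i$ at time $t$ and has not left $U$. Then*
$$\sum_{t=t_0}^{T}\mu_t\sum_{t'=t}^{t+5L}w_f(t')\le C\Pr(\text{its first exit from $U$ is to $d$, by time }T+7L).$$

*(b) A set of moves of total weight at most $C_0$ on an interval is avoided throughout it with probability at least $e^{-C_0/\eta}$.*

*(c) Suppose that, on an interval, some moves out of $i$ have total weight at least $y\in[0,1]$, and the other moves out of $i$ have total weight at most $C_0$. A walker at $i$ at the start of the interval makes one of the former as its first move, within the interval, with probability at least $ye^{-(1+C_0)/\eta}$.*

*Proof.* (a) Given $t,t'$, the walker may wait at $i$ until step $(t')^+$ and be killed then. This has probability at least $\mu_t\eta^{6L}w_f(t')/(KL)$. Kills at different steps are disjoint events, and each step arises from at most $(6L)^2$ pairs $(t,t')$.

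(b) Use $1-x\ge e^{-x/\eta}$ for $0\le x\le1-\eta$ at each step.

(c) Sum over the steps up to the first one at which the former moves have accumulated weight $y$. By the same inequality, the walker has stayed at $i$ until any such step with probability at least $e^{-(1+C_0)/\eta}$. $\square$

A *passage* along $\sigma=(q,q')$ over $[s,s')$ is a piece of trajectory that arrives, or is started, at $q$ at time $s$, makes exactly the first, middle and last moves of $\sigma$, and arrives at $q'$ at time $s'$. It is *clean* if:

- **(C1)** its first move is made at a step not earlier than $s+5L$;
- **(C2)** the protected resets of $\sigma$ have total weight at most $1$ on $[s,s')$;
- **(C3)** the walker is not at $u_\sigma$ at time $t^-$, where $t$ is the step of its middle move and $t^-$ refers to (R1).

In a clean passage, therefore, $t^-<t$ and the walker is still at $q$ at time $t^-$.

**Lemma 3.** *Start the walker at $b$, and let $\Delta$ be the probability that it is at $d$ at time $T+7L$. The expected number of passages that end by time $T$ and are not clean is at most $C\Delta$.*

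*Proof.* We use Lemma 2(a) with $U=\mathcal V\setminus\{d\}$.

If (C1) fails, the walker is at $o$, or at $u'_{\sigma'}$ for the preceding edge $\sigma'$, at time $s-1$. It then makes the first move of $\sigma$ by step $s-1+5L$. By (R5) and Lemma 2(a), the expected number of such events is at most $C\Delta$.

The number of passages along $\sigma$ violating (C2) is at most the total weight of its protected resets over the steps at which the walker is in $U_\sigma$. By (R4) and Lemma 2(a), this has expectation at most $C\Delta$.

Finally, consider passages along $\sigma$ that violate only (C3) and have their middle move $f$ at step $t$. Let $t_*\le T$ be the largest time such that the reset of $v_\sigma$ has weight at most $1$ on $[t^-,t_*)$. Let $y$ be the smaller of $1$ and the weight of the last move of $\sigma$ on $(t,t_*)$. Such a passage has probability at most
$$\Pr(\text{at }u_\sigma\text{ at time }t^-)\,w_f(t)\,y.\tag{7}$$

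A walker at $u_\sigma$ at time $t^-$ takes the trap move at that step with probability at least $w_f(t)/(KL)$. On $(t^-,t_*+L)$ the kill of $v_\sigma$ has weight at least $y/(KL^2)$, by (R3) and (6), while its reset has weight at most $1+L$. By Lemma 2(c), quantity (7) is at most $C$ times the probability of entering $v_\sigma$ at step $t^-$ and moving next to $d$. These events are disjoint for different $t^-$, and each $t^-$ comes from at most $L$ values of $t$. Summing over $t$ and $\sigma$ completes the proof. $\square$

For a walker started at a program node $q$ at time $t\le T$, let $g_t(q)$ be the probability of reaching $z$ by time $T$ through consecutive clean passages. Let $D_t(q)$ be the probability of reaching $d$ by time $T+7L$ without visiting $b$. In particular, $g_t(z)=1$ and $D_t(z)=0$.

**Lemma 4.** *Suppose that the program is infeasible, or that $L=1$, or that the nonzero weights have a positive lower bound. There is $\Lambda$, independent of $T$, such that $g_t(q_1)\le\Lambda D_t(q_1)$ for all $t\le T$.*

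*Proof.* If $L=1$, then $t^-=t$, no passage is clean, and $g_t(q_1)=0$. In the other cases put
$$F_t(q)=\max\{0,\;g_t(q)-\Lambda D_t(q)\}\in[0,1],$$
and suppose that $F_{t_1}(q_1)>0$. For large $\Lambda$ we extract a run and derive a contradiction.

*Step 1. Choosing the next edge.* Suppose that $q_j\ne z$ and $F_{t_j}(q_j)>0$, and start the walker at $q_j$ at time $t_j$. For $t\le T$, let $\nu_\sigma(t)$ be the probability of a clean passage along $\sigma$ over $[t_j,t)$. Let $\ell_j$ be the probability of reaching $d$ by time $T+7L$ without visiting $b$ or another program node. Define
$$\omega_j=\sum_{\sigma=(q_j,q')}\sum_t\nu_\sigma(t)F_t(q')\le1.$$
The Markov property gives
$$0<F_{t_j}(q_j)\le\omega_j-\Lambda\ell_j.\tag{8}$$

Choose an edge $\sigma_j=(q_j,q_{j+1})$ contributing at least $\omega_j/N$ to this sum. Write $\nu=\nu_{\sigma_j}$ and $E_j=\frac12\sum_t\nu(t)$. Let $\tau$ be a median of $\nu$ with $\nu(\tau)>0$, so that the times $t\le\tau$ and the times $t\ge\tau$ each carry mass at least $E_j$.

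Let $y$ be the total weight on $[t_j,\tau+5L)$ of the first moves of the edges leaving $q_{j+1}$. With probability at least $E_j$, the walker stays in $U_{\sigma_j}$ through time $\tau-1$. Hence (R5) and Lemma 2(a), with $U=U_{\sigma_j}$, give
$$E_jy\le C\ell_j.\tag{9}$$

For $t_j\le t\le\tau$, let $\pi$ be the probability of staying at $q_{j+1}$ from $t$ to $\tau$. A clean passage started there at time $t$, whose first move is made at step $\tau+5L$ or later, remains clean when viewed as starting at $\tau$. Therefore
$$g_t(q_{j+1})\le\pi g_\tau(q_{j+1})+y,\qquad D_t(q_{j+1})\ge\pi D_\tau(q_{j+1})$$
if $q_{j+1}\neq z$. It follows that $F_t(q_{j+1})\le F_\tau(q_{j+1})+y$, which also holds trivially for $q_{j+1}=z$.

Among the times $t\ge\tau$ with $\nu(t)>0$, let $t_{j+1}$ maximize $F_t(q_{j+1})$. By (9),
$$\omega_j/N\le2E_jF_{t_{j+1}}(q_{j+1})+C\ell_j.$$
Since $\ell_j<\omega_j/\Lambda$, taking $\Lambda\ge2NC$ gives
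$$E_jF_{t_{j+1}}(q_{j+1})\ge\frac{\omega_j}{4N}>0.\tag{10}$$
Also, because $\nu(t_{j+1})>0$, the protected resets of $\sigma_j$ have total weight at most $1$ on $[t_j,t_{j+1})$.

*Step 2. The run and its costs.* By (10), Step 1 can be repeated. The times increase and never exceed $T$, so we obtain a run $\sigma_1,\dots,\sigma_n$. Put $\omega_{n+1}=1$, $R_j=-\log\omega_j\ge0$ and $c_j=R_j-R_{j+1}$. Then (8) and (10) yield
$$E_j\ge\frac{\omega_j}{4N\omega_{j+1}}=\frac{e^{-c_j}}{4N},\qquad \ell_j<\frac{e^{-R_j}}{\Lambda}.\tag{11}$$

*Step 3. Each chain move is available twice.* Let $f$ be the middle move of $\sigma_j$, and let $\pi_j(t)$ be the probability of staying at $q_j$ from $t_j$ to $t$. Let $\mathcal T_j$ be the set of $t\in[t_j+5L,t_{j+1})$ with $t^-<t$. The clean passages ending by time $t_{j+1}$ have probability at least $E_j$, so
$$\sum_{t\in\mathcal T_j}\pi_j(t^-)w_f(t)\ge E_j.$$
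Let $m_j\in\mathcal T_j$ be a median of these terms.

Apply (6) first to (R1) and then to (R2). For each $t\in\mathcal T_j$, every chain move labeled $\sigma_j$ has weight at least $w_f(t)/(KL)^2$ at some step in $(t-2L,t^-]$, and again at some step in $[t,t+2L)$. Use the former when $t\le m_j$ and the latter when $t\ge m_j$. In each case a step is used at most $2L$ times. Thus each such move has weight at least $E_j/C$ on both
$$I'_j=[t_j+3L,m_j)\qquad\text{and}\qquad I''_j=[m_j,t_{j+1}+2L).$$
Since $\pi_j$ is nonincreasing, the bound on $I'_j$ still holds when the weight at each step $t$ is multiplied by $\pi_j(t)$. The intervals $I'_1,I''_1,I'_2,I''_2,\dots$ are disjoint and occur in this order.

*Step 4. The tests.* Suppose that $\sigma_j,\dots,\sigma_{j+k-1}$ is a test. Assign to its chain moves labeled $\sigma_i$ the interval $I'_i$ and, if there is a second one, $I''_i$. By Step 1, the resets of its interior agents have total weight at most $k+2LN$ on $[t_j,t_{j+k}+2L)$.

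By Step 3, the walker started at $q_j$ at time $t_j$ enters the chain during $I'_j$ with probability at least $E_j/C$. Inside the chain it can only wait, advance, be killed or be reset. Suppose it has not been reset when the interval of a later chain move, labeled $\sigma_i$, begins, and that it has made all earlier chain moves or been killed. By Lemma 2(c), with probability at least $E_i/C$ it has also made this move or been killed before that interval ends. By Lemma 2(b), avoiding resets between these events costs only constant factors. Hence
$$\ell_j\ge C^{-1}\prod_{l=1}^kE_{j+l-1}^{\,p_l}.\tag{12}$$

Combining (11) and (12) gives
$$\sum_lp_lc_{j+l-1}>R_j+\log\Lambda-C.$$
This constant does not depend on $j$ or on the length of the run. For large $\Lambda$ the costs therefore pass, which is impossible for an infeasible program.

If instead the nonzero weights are at least $\theta$, each later chain move has weight at least $\theta$ on its interval. The same argument gives $\ell_j\ge\theta^{2k}E_j/C$, and $E_j\ge\omega_j/(4N)$ by (10). The run contains a test, so this contradicts (8) once $\Lambda$ is large in terms of $\theta$ as well. $\square$

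### 3.3 Proof of Theorem 1 (i) and (ii)

Take the network of the program in Lemma 1. Lemma 4 applies in each case under consideration.

Start the walker at $b$, and let $\Delta$ be as in Lemma 3. To reach $z$, it must either make a passage that is not clean or make a whole run of clean passages from $q_1$. Any two arrivals at $q_1$ are separated by a visit to $b$. Lemmas 3 and 4 thus give
$$\Pr(\text{visit }z\text{ by }T)\le C\Delta+\Lambda\sum_{t\le T}\Pr(\text{arrive at }q_1\text{ at }t)D_t(q_1)\le(C+\Lambda)\Delta.\tag{13}$$

Now allow any starting agent, define $\Delta$ in the same way, and suppose that the kill of $b$ has weight at least $1$ between the starting time and $T$. Summing Lemma 2(a) over $i\notin\{z,d\}$, using (R6), gives
$$1-\Delta-\Pr(\text{visit }z\text{ by }T)\le C\Delta.\tag{14}$$

Consider three consecutive intervals, followed by $7L$ further steps. Let the kill of $b$ have weight at least $1$ on the first and third, and let the reset of $z$ have weight at least $1$ on the second. By (14), either the walker reaches $d$ with probability bounded below, or it visits $z$ during the first interval with probability at least $1/2$. The only move from $z$ leads to $b$, and it is made by the end of the second interval with conditional probability at least $1-e^{-1}$. From $b$, (13) and (14) give a positive lower bound for reaching $d$.

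So over any such stretch the walker reaches $d$ with probability at least a fixed positive constant. All arcs of $\mathbb G$ are persistent, so there are infinitely many disjoint stretches of this kind. In the original time direction, $x_d$ is constant and every $x_i(t)$ tends to it.

Finally, allow summable weights outside $\mathbb G$, and let $\delta(s)$ be their total from original time $s$ on. Moving them to the diagonal preserves the hypotheses and changes each product starting at $s$ by at most $2\delta(s)$ in the maximum row-sum norm. Thus $\lim_t\Psi(t)\le4\delta(s)\Psi(s)$ for every large $s$, and the limit is zero. $\square$

### 3.4 Proof of Theorem 1 (iii)

Take a run with positive costs $c_1,\dots,c_n$ that pass. Let $\theta=1/(2N)$ and $\varepsilon_j=\theta e^{-\lambda c_j}$, with $\lambda$ large. To *apply* some moves with weight $w$ means to give weight $w$, for one step, to those moves and all moves they need, and weight zero to the rest.

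*Cleaning at a node $q$.* First apply, many times and with weight $\theta$, the resets of $o$, of all $u_\sigma,u'_\sigma$, and of all program nodes except $q$ and $z$. These resets need nothing. Then do the same with the resets of the $v_\sigma$ for edges not leaving $q$, and of the interior agents of chains whose scopes exclude $q$. The kills needed by these resets act only on agents emptied in the first stage. As the number of repetitions grows, cleaning converges to the map that sends all the listed agents to $b$ and fixes the others. We first argue with this limiting map.

*One attempt.* Apply $b\to o$ and then $o\to q_1$ with weight $\theta$, and clean at $q_1$. For each edge $\sigma_j$ in turn, perform the following five steps and then clean at its head:

1. Apply its trap move with weight $\varepsilon_j$.
2. Apply its first move with weight $\theta$.
3. Give its middle move weight $\varepsilon_j$ and all other moves weight zero.
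4. Apply its last move with weight $\theta$.
5. Apply its trap move with weight $\varepsilon_j$.

Every rule holds at every single step with $K=1$, except (R1) at step 3. A window of length at least four that contains step 3 also contains step 1 or step 5 of the same group. So (2) holds with $K=1$ and every $L\ge4$. All self-weights are at least $1/2$.

Start the attempt at $b$. It ends in $\{b,z,d\}$, and it ends at $z$ with probability at least a constant times $e^{-\lambda R_1}$. Constants here may depend on the run but not on $\lambda$.

Just before the five steps for $\sigma_j$, the walker is at $b$, at $d$, at the tail of $\sigma_j$, or inside a chain. The kills in step 2 therefore act on empty agents. The agent $u_{\sigma_j}$ is empty in step 1, so $v_{\sigma_j}$ is empty when it is killed in step 4. Any mass entering $v_{\sigma_j}$ in step 5 is reset by the next cleaning. Thus $d$ can be reached only along a chain.

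Suppose the walker enters a chain during the steps for $\sigma_j$. If the run departs from that test, it leaves the scope, and the chain is emptied. Otherwise the walker must make $p_l$ chain moves during the steps for the $l$-th edge of the test, after the last of which the chain is emptied. The probability of reaching $d$ this way is at most a constant times
$$\exp\Big(-\lambda\Big[c_1+\dots+c_{j-1}+\sum_lp_lc_{j+l-1}\Big]\Big).$$
By (5), this is $o(e^{-\lambda R_1})$ as $\lambda\to\infty$.

*The system.* Attempts leave $z$ fixed. Choose $\lambda$ large, then the number of attempts large, and then the cleanings long. We obtain a finite sequence of steps taking $b$ to $z$ with probability at least $1-4^{-k}$. Precede it by one step in which every move has weight $\theta$, and call the result cycle $k$. This extra step satisfies all rules and takes $z$ into $\{z,b\}$. Thus cycle $k$ takes $z$ to itself with probability at least $1-4^{-k}$.

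Let $A(0),A(1),\dots$ list cycles $1,2,\dots$, each in reversed order. Every cycle gives each arc weight at least $\theta$, so $\mathbb G_p=\mathbb G$. Let $x(0)$ be the indicator vector of $z$. At the end of every cycle, $x_z\ge1-\sum_{k\ge1}4^{-k}=2/3$, whereas $x_d=0$. $\square$

## 4 Proof of Theorem 2

From now on, time runs in the original direction.

### 4.1 Technical Preliminaries

For $i\in S$ and $u\le t$, let $\mu_u$ be row $i$ of the product of the $S\times S$ submatrices of $A(t-1),\dots,A(u)$. It is the distribution of a walker that goes from time $t$ back to time $u$ and is discarded on leaving $S$. A qualitative form of the next lemma follows from [5, Proposition 3]. We give a direct proof with an explicit constant.

**Lemma 5.** *Assume the hypothesis of Theorem 2 (ii). Let $S,Z$ be disjoint and nonempty, with $\operatorname{in}_{[s,t)}(S)+\operatorname{in}_{[s,t)}(Z)\le N+1$. Then $\mu_u(i)\ge\gamma$ for $s\le u\le t$.*

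*Proof.* Put $\rho=\frac12e^{-B/\eta}$. We show, by downward induction on $|U|$, that
$$\mu_u(U)\ge\rho^{|S|-|U|+1}\qquad(i\in U\subseteq S,\ s\le u\le t).$$
As in Lemma 2(b), a walker in $U$ stays there throughout an interval $I$ with probability at least $e^{-\operatorname{in}_I(U)/\eta}$. This settles $U=S$.

Let $X=S\setminus U$ be nonempty and put $M=\rho^{|S|-|U|}$. Whenever $\mu_v(U)<M/2$, the induction hypothesis for $U\cup\{j\}$ gives $\mu_v(j)\ge M/2$ for every $j\in X$.

Suppose that $\mu_u(U)<M/2$, since otherwise there is nothing to prove. Let $u'>u$ be the first time with $\mu_{u'}(U)\ge M/2$, which exists because $\mu_t(U)=1$. Let $u''$ be the first time in $(u,u')$ with $W_{[u,u'')}(X,U)\ge1$, or $u''=u'$ if there is none. On $I=[u,u'')$ we have $W_I(X,U)\le N+1$. Inequality (3), with $Y=U$, gives $W_I(U,X)\le3K(N+1)+\beta$. Hence $\operatorname{in}_I(U)\le B$.

If $u''=u'$, mass at least $M/2$ is in $U$ at time $u''$. Otherwise the expected number of entries from $X$ into $U$ during $I$ is at least $M/2$. In both cases, a walker in $U$ then remains there down to time $u$ with probability at least $e^{-B/\eta}$. Counting trajectories by their last entry gives $\mu_u(U)\ge M\rho$. $\square$

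### 4.2 Proof of Theorem 2 (ii)

We first prove (4). Normalize $x(s)$ to have minimum $0$ and maximum $1$, and set
$$\varepsilon_k=\tfrac13(\gamma/2N)^{N+1-k},\qquad 2\le k\le N+1.$$
Say that time $u$ has *level $k$* if there are disjoint nonempty $S,T$ with $|S|+|T|=k$ such that $x(u)\le\varepsilon_k$ on $S$ and $x(u)\ge1-\varepsilon_k$ on $T$.

Suppose that $u$ has level $k\le N$, and that one of the given intervals starts at $s'$ and ends by time $u$. We claim that some time in $[s',u]$ has level $k+1$. Choose $s''\ge s'$ such that $I=[s'',u)$ satisfies
$$1\le\operatorname{in}_I(S)+\operatorname{in}_I(T)\le N+1.$$
By Lemma 5, $x_i(v)\le\varepsilon_k/\gamma\le\varepsilon_{k+1}$ for $i\in S$ and $v\in[s'',u]$. Likewise $1-x_i(v)\le\varepsilon_{k+1}$ for $i\in T$.

If the claim fails, all other states lie in $(\varepsilon_{k+1},1-\varepsilon_{k+1})$ throughout $[s'',u]$. Decomposing by the walker's first exit from $S$ and using Lemma 5 again, we get
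$$\sum_{i\in S}x_i(u)\ge\gamma\varepsilon_{k+1}\operatorname{in}_I(S),$$
and similarly
$$\sum_{i\in T}(1-x_i(u))\ge\gamma\varepsilon_{k+1}\operatorname{in}_I(T).$$
Adding gives $N\varepsilon_k\ge\gamma\varepsilon_{k+1}=2N\varepsilon_k$, a contradiction.

If (4) failed, time $t$ would have level $2$. Applying the claim to the $N-1$ intervals, from last to first, would produce level $N+1$, which is impossible. This proves (4).

A digraph lacks a spanning tree exactly when two disjoint nonempty sets have no incoming arcs. So if $\mathbb G_p$ has a spanning tree, (4) applies infinitely often and consensus follows. If it has none, choose such sets $S,T$ and an initial time after which their total inflow is below $1/2$. Start with state $0$ on $S$ and $1$ elsewhere. Then $\Psi$ never falls below $1/2$. $\square$

### 4.3 Proof of Theorem 2 (i)

Assume (b). Every interval is a union of disjoint windows and fewer than $L$ further steps. So (3) holds on all intervals with $\beta=NL$, and part (ii) gives (c). Clearly (c) implies (a).

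Suppose that (b) fails for some $N$. Then there are fixed $X,Y,Z$ and matrices in $\mathcal C$ for which $W(Y,X)=1$ and the bracket in (3) is an arbitrarily small number $\delta$. Merge $X,Y,Z$ into agents $1,2,3$, and the remaining agents, if any, into agent $4$. In the resulting matrix $W$, of size $n\in\{3,4\}$, we have $W_{21}=1$, and the other entries of the first three rows sum to at most $\delta$.

Choose $h>0$ such that the row sums of $hW$ are at most $1/2$. Use the stochastic matrix with off-diagonal part $hW$ for $\lceil M/h\rceil$ steps, where $M\ge1$. For states in $[0,1]$, agents $1$ and $3$ move by at most $(M+1)\delta$. Agent $2$ ends within $e^{-M}+2(M+1)\delta$ of the initial state of agent $1$. By relabeling, any agent can therefore copy any other while a chosen third agent keeps its state, all with arbitrarily small error.

Place the values $0$ and $1$ at agents $1$ and $2$. Whenever they are held by agents $i$ and $i+1$ modulo $n$, let $i+2$ copy $i+1$ while $i$ keeps its state. Then let $i+1$ copy $i$ while $i+2$ keeps its state. Continue forever, with errors summing to less than $1/4$. The persistent graph contains a cycle through all agents, but $\Psi\ge1/2$ at all times. Thus (a) fails. $\square$

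## 5 Discussions

The effect of windows is already visible in a very small program.

**Example 1.** Take one edge from $q_1$ to $z$ and one test with exponent $2$. Inequality (5) reads $2c_1>c_1$, so the program is feasible. Its network has nine agents. By Section 3, it always reaches consensus when $L=1$ or the nonzero weights are bounded below, but it can fail with $K=1$ and $L=4$. The window lets the trap move be made before and after the middle move instead of together with it. An attempt then succeeds with probability of order $\varepsilon$ and does harm with probability of order $\varepsilon^2$. Small weights are needed to exploit this difference.

Theorem 2 (ii) contains several earlier consensus criteria.

- Window cut balance [1] and approximate reciprocity [5] bound $W_I(Y,X)$ by $K\operatorname{in}_I(X)+\beta$.
- Under window arc balance [1] with a persistent spanning tree, some persistent arc enters $X$ or $Z$. Its weight bounds the weights of all persistent arcs up to constants, and the other arcs are absorbed in $\beta$.
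- Under uniform rooted connectivity [7], $\operatorname{in}_I(X)+\operatorname{in}_I(Z)$ grows at least linearly with the length of $I$, while $W_I(Y,X)$ grows at most linearly.

**Example 2.** Let $N=3$. At each step, either the weights are symmetric, or agent $3$ gives equal weights to agents $1$ and $2$ while those two keep their states. Both kinds of step satisfy (3) with $K=1$ and $\beta=0$. So, under Assumption 1, the persistent graph decides consensus. None of the three conditions above covers schedules in which all arcs are persistent and uninterrupted runs of the second kind carry unbounded total weight.

## 6 Conclusions

The window theorems for arc balance and cut balance are both instances of one criterion, and that criterion is the weakest possible among group conditions. No computable criterion can play the same role for conditions that compare selected pairs of arcs in a prescribed persistent graph. The reduction uses an unbounded number of agents, as it must, and its counterexamples use windows of length at least four. The corresponding decision problems for windows of length two or three are not settled here.

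## Appendix

### A. Proof of Lemma 1

The passage from PCP to matrix products is classical in the theory of probabilistic automata [12]. Simulating exact computation by strict inequalities is an idea also used for hybrid systems [13].

*Matrices.* Write the words with digits $1,2$ and read them as integers in base $3$. Appending the pair with index $a$ changes the two current integers $P,Q$ by affine maps with nonnegative integer coefficients. The words agree exactly when $1+2PQ-P^2-Q^2>0$.

Form a vector from this quantity, the six monomials of degree at most two in $P,Q$, and their six negatives. Appending a pair multiplies the vector by a nonnegative integer matrix whose first column is zero. We may therefore start the first coordinate at $0$, and the initial entries lie in $\{-1,0,1\}$. Replacing each coordinate by sufficiently many identical copies makes all matrix entries $0$ or $1$. Let $k$ be the resulting dimension.

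Put $m=k+4$ and $\kappa=m+1$. Add coordinates with initial value zero until there are $2m$. Add ones in the new columns so that each row, old or new, has exactly $m+4$ ones. The new coordinates stay zero. We obtain matrices $M_a$ and vectors $\xi(1)$ and $\xi(n)=M_{a_n}\xi(n-1)$ with $|\xi_i(n)|\le\kappa^{n-1}$. The instance is solvable exactly when $\xi_1(r)>0$ for some $r\ge2$ and some $a_2,\dots,a_r$.

*Inequalities.* Given $a_2,\dots,a_r$, introduce variables $h_1,\dots,h_9$. For each *generation* $n=1,\dots,r$, introduce $y_{n,1},\dots,y_{n,2m}$ and $e_{n,1},\dots,e_{n,m}$. Let $S_0=\sum_lh_l$, and let $S_n$ be $S_{n-1}$ plus all variables of generation $n$. Impose
$$y_{n,2i-1}+y_{n,2i}+e_{n,i}>S_{n-1}\qquad(1\le n\le r,\ i\le m),\tag{15}$$
$$\sum_{l\in J}h_l-y_{1,i}>0\qquad(i\le2m,\ |J|=3+\xi_i(1)),\tag{16}$$
$$\sum_j(M_{a_n})_{ij}\,y_{n-1,j}-y_{n,i}>S_{n-2}\qquad(2\le n\le r,\ i\le2m),\tag{17}$$
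$$y_{r,1}+y_{r,2m-1}+y_{r,2m}>S_{r-1}.\tag{18}$$

Suppose that these have a real solution with $S_0\ge0$. Summing (15) gives $S_n\ge\kappa^nS_0$. We claim that
$$y_{n,i}<\frac{S_0}{9}\big(3\kappa^{n-1}+\xi_i(n)\big).\tag{19}$$
For $n=1$, average (16) over $J$. The induction step follows from (17), because $3(m+4)-9=3\kappa$. Substituting (19) in (18) gives $S_0\xi_1(r)>0$, so the instance is solvable.

Conversely, suppose that $\xi_1(r)>0$. Set all $h_l=1$, and define the other variables recursively so that each of (15)–(17) holds with slack $\delta>0$. As $\delta\to0$,
$$S_n\to9\kappa^n,\qquad y_{n,i}\to3\kappa^{n-1}+\xi_i(n)\in[2\kappa^{n-1},4\kappa^{n-1}],$$
and each $e_{n,i}$ has a limit of at least $\kappa^{n-1}$. For small $\delta$, all variables are positive and (18) holds.

*The program.* A *block* is a path of $3m$ edges with its own interior nodes. Its edges stand for the variables of one generation, with an $e$-variable first. Take nodes $q_1,z,J_0,J_1,J_2$. For each index $a$, add blocks labeled $a$ from $q_1$ to $J_0$ and from $J_i$ to $J_{i+1\bmod3}$. From each $J_i$, add an unlabeled block followed by a new path of nine edges to $z$.

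A run then lists generations $r,r-1,\dots,1$, followed by $h_1,\dots,h_9$. Every choice of $r\ge2$ and $a_r,\dots,a_2$ occurs, and the cost remaining after generation $n$ is $S_{n-1}$. For a test of $k'$ edges, (5) is equivalent to
$$\sum_{l=1}^{k'}(p_l-1)c_{j+l-1}>R_{j+k'}.$$
Each of (15)–(18) has this form, with coefficients in $\{-1,0,1\}$ and a nonnegative first coefficient. Attach (15) to every block, (16) to each unlabeled block together with its nine following edges, (17) to every two consecutive blocks, and (18) to the blocks leaving $q_1$.

There are three junctions, and blocks have separate interior nodes. Hence no test repeats a node, and no other edge has both ends in its scope. Every run contains a test, and the exponents of each test sum to at least two. The costs of a run pass exactly when (15)–(18) hold, which proves the lemma. $\square$

## References

[1] W. Xia, G. Shi, Z. Meng, M. Cao and K. H. Johansson, "Persistent flows and non-reciprocal interactions in deterministic networks," arXiv:1705.07532, 2017.

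[2] G. Shi and K. H. Johansson, "The role of persistent graphs in the agreement seeking of social networks," *IEEE Journal on Selected Areas in Communications*, vol. 31, 2013.

[3] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[4] S. Martin and J. M. Hendrickx, "Continuous-time consensus under non-instantaneous reciprocity," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

[5] R. Parasnis, M. Franceschetti and B. Touri, "Towards a Perron-Frobenius theorem for strongly aperiodic stochastic chains," arXiv:2204.00573, 2022.

[6] A. V. Proskurnikov, G. Calafiore and M. Cao, "Recurrent averaging inequalities in multi-agent control and social dynamics modeling," *Annual Reviews in Control*, vol. 49, 2020.

[7] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Transactions on Automatic Control*, vol. 50, 2005.

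[8] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM Journal on Control and Optimization*, vol. 52, 2014.

[9] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: decidable and undecidable problems," *Proceedings of ICALP*, 2010.

[10] N. Fijalkow, H. Gimbert, F. Horn and Y. Oualhadj, "Two recursively inseparable problems for probabilistic automata," *Proceedings of MFCS*, 2014; arXiv:1709.03122.

[11] E. L. Post, "A variant of a recursively unsolvable problem," *Bulletin of the American Mathematical Society*, vol. 52, 1946.

[12] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.

[13] T. A. Henzinger and J.-F. Raskin, "Robust undecidability of timed and hybrid systems," *Proceedings of HSCC*, 2000.
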